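\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}[thm]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\mm}{\mathbbm{1}}

\title{A Sharp Threshold for the Concentration of Data Encoding\\ in Parameterized Quantum Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum classifiers usually load classical features as the rotation angles of a parameterized quantum circuit. When the circuit is deep, the average encoded state of every class is known to be exponentially close to the maximally mixed state, which suggests that the label has been lost. A classifier, however, can prepare many copies of the state for the same input. In this paper, we determine how many copies it needs. Consider $N$ features encoded on $n$ qubits, with the encoding layers separated by fixed, randomly drawn entangling circuits. We prove an all-or-nothing transition for $k$ copies at
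\[
\frac N2\log k=\log\binom{2^n+k-1}{k}.
\]
With slightly more features, the copies are indistinguishable from copies of a Haar-random state, even for correlated and non-Gaussian data. With slightly fewer, separated classes can be distinguished almost perfectly. For $D$ layers of general single-qubit gates and $D$ polynomial in $n$, the transition occurs at $(\frac32+o(1))D\log_2D$ copies. If the copies are measured one at a time, $\Theta(N\log N)$ of them are necessary and sufficient. Thus a typical deep encoding hides the label without erasing it, and the cost of reading it is nearly linear in the depth.
\end{abstract}

\section{Introduction}

Quantum machine learning \cite{Biamonte} asks whether quantum computers can improve learning from data. Most proposals for near-term devices are variational \cite{Cerezo}. They write a classical input into a quantum state and then train a quantum neural network (QNN) to read off a label. The first step is usually performed by a \textit{parameterized quantum circuit} (PQC) whose rotation angles are the features. Real data have many more features than the device has qubits, so the features must be spread over many layers. No later training can restore information that these layers destroy.

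Li, Ye, Zhao and Wang \cite{LYZW} found a basic obstacle to such deep encodings. For independent Gaussian features, they proved that the average encoded state of a class approaches the maximally mixed state exponentially fast in the depth. No measurement on one encoded state can then beat random guessing by more than an exponentially small amount.

This leaves open whether the label is still present. A classifier runs the circuit repeatedly on the same input $x$, so it has $k$ copies of the encoded state $\rho(x)$. Its power is governed by $\E[\rho(x)^{\otimes k}]$, which the average $\E[\rho(x)]$ does not determine. The label might be erased, or it might cost exponentially many copies, or it might be cheap to recover.

In this work, we settle the question for typical entangling circuits. For $N$ features on $n$ qubits, the answer is governed by the single quantity
\begin{align}\label{eq:Nstar}
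N_*(k)\equiv\frac{2\log\binom{2^n+k-1}{k}}{\log k},\qquad k\ge2 .
\end{align}
Our results are as follows.
\begin{itemize}
\item If $N\ge(1+\epsilon)N_*(k)$, then the $k$-copy average state of every class concentrates on the same state. The data need only have a suitably bounded density. No choice of entangling circuits achieves this concentration with $(1-\epsilon)N_*(k)$ features.
\item If $N\le(1-\epsilon)N_*(k)$, then the $k$-copy average states of separated classes are almost orthogonal. The best accuracy therefore jumps from chance to nearly one. With $D=\mathrm{poly}(n)$ layers and three features per gate, the jump occurs at $(\frac32+o(1))D\log_2 D$ copies.
\item Classifiers that measure one copy at a time, even adaptively, need $\Omega(N\log N)$ copies. With $O(N\log N)$ copies they can estimate the input itself. Joint measurements thus save a factor $\Theta(n)$.
\end{itemize}

\paragraph{Related Work}
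The single-copy theorem of \cite{LYZW} was extended to trainable interleaved gates in \cite{WTW}, which recommends wide circuits over deep ones. Concentration of quantum kernels was studied in \cite{Thanasilp}. Ref.~\cite{Banchi} observed that extra copies of an embedding reduce its approximation error. We find the number of copies at which this happens for a deep embedding.

In the language of random circuits, our concentration statement says that the encoded states form an approximate $k$-design. The size at which random circuits become designs has been bounded with increasing precision \cite{BHH,CHHLMT,BaerHaah,HighOrder,Unstructured}. Those bounds leave constant factors unspecified, and they average over all the gates. Here the entangling gates are fixed and known, only the data are averaged, and we obtain the exact leading constant in the number of features. Moreover, failing to be a design does not make two classes distinguishable from each other. That is the second half of our theorem. A state made by $G$ gates can be learned from $\widetilde O(G)$ copies \cite{Zhao}, but this does not identify the label, since inputs of different classes could give nearly the same state. Ref.~\cite{AHS} recovers the gates of random circuits one layer at a time, whereas our argument treats all layers together.

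Several of our tools have earlier sources. We use the spectral gap of Baer and Haah \cite{BaerHaah} to realize the entanglers by short circuits. Character bounds for random walks go back to \cite{DS}, and interpolation of moment operators appears in \cite{CHHLMT}. The rate of $\frac12\log k$ bits per parameter is familiar from quantum population coding \cite{YBCH}. Transitions at which an entropy meets a dimension are familiar from random quantum codes \cite{HP}. The term all-or-nothing comes from classical inference \cite{RXZ}.

\subsection{Background}

\paragraph{Quantum Basics}
Let $d=2^n$. We write $\log$ for $\log_2$. The $k$-th tensor power of a pure state lies in the symmetric subspace of $(\mathbb C^d)^{\otimes k}$, which has dimension $h_k\equiv\binom{d+k-1}{k}$. The maximally mixed state on this subspace is denoted by $\mm_k$. It is also the average of $k$ copies of a Haar-random state.

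\paragraph{Quantum Divergence}
As in \cite{LYZW}, we measure concentration by the Petz--R\'enyi divergence. For a state $\rho$ on the symmetric subspace,
\begin{align}\label{eq:D2}
D_2(\rho\|\mm_k)=\log\big(h_k\Tr\rho^2\big),\qquad \|\rho-\mm_k\|_1^2\le 2^{D_2(\rho\|\mm_k)}-1 ,
\end{align}
where the inequality is Cauchy--Schwarz. We measure orthogonality by the fidelity $F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1$.

\paragraph{Parameterized Quantum Circuit}
Let $R_P(\theta)=e^{-i\theta P/2}$. Each encoding gate $u$ takes $s\in\{1,2,3\}$ features and equals $R_y(x_1)$, $R_z(x_2)R_y(x_1)$ or $R_z(x_3)R_y(x_2)R_z(x_1)$, respectively. An input $x$ with $N=snD$ features is encoded in $D$ layers as
\begin{align}\label{eq:enc}
\ket{\psi(x)}=S_D(x)E_D\cdots S_1(x)E_1\ket0^{\otimes n},\qquad S_t(x)=\bigotimes_{j=1}^n u(x_{j,t}),
\end{align}
where the entanglers $E_t\in SU(d)$ do not depend on $x$. This is the layered circuit of \cite{LYZW} with an entangler added at the start. We put $\rho(x)=\ket{\psi(x)}\bra{\psi(x)}$, and for a data distribution we put
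\[
\bar\rho_k\equiv\E_x\big[\rho(x)^{\otimes k}\big].
\]

The entanglers are drawn once and then kept fixed. They are known to the classifier, and the data distributions do not depend on them. We call them \emph{$\eta$-mixing} if they are independent and $\|\E\,\pi(E_t)\|_\infty\le\eta$ for every nontrivial irreducible unitary representation $\pi$ of $SU(d)$. Haar-random entanglers are $0$-mixing. By \cite[Theorem 1.3]{BaerHaah}, a depth-two brickwork circuit of Haar-random two-qubit gates on a line is $(1-2^{-53})$-mixing for every $n\ge2$, once an irrelevant random global phase is included. Brickwork circuits of depth $O(\log(1/\eta))$ are therefore $\eta$-mixing. The expectation over the entanglers is written $\E_E$.

\paragraph{Data Distributions}
Features matter only modulo $2\pi$. A distribution is \emph{$A$-regular} if its density with respect to the uniform distribution on $[0,2\pi)^N$ is at most $A^N$. A Gaussian of variance $\sigma^2$, reduced modulo $2\pi$, has relative density at most $\sum_{j\in\mathbb Z}e^{-j^2\sigma^2/2}\le1+\sqrt{2\pi}/\sigma$. Hence any random vector plus independent $\mathcal N(0,\sigma^2I)$ noise is regular with $A=1+\sqrt{2\pi}/\sigma$. This covers the data of \cite{LYZW}, and every Gaussian with covariance at least $\sigma^2 I$.

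We compare two inputs through the gates they produce:
\begin{align}\label{eq:dist}
\delta_{j,t}^2\equiv1-\tfrac14\big|\Tr[u(x_{j,t})^\dagger u(x'_{j,t})]\big|^2,\qquad
\dist(x,x')^2\equiv\frac1{nD}\sum_{j,t}\delta_{j,t}^2 .
\end{align}
Let $O(x)\in\mathbb R^{9nD}$ list the Bloch-sphere rotation matrices of all the encoding gates. Then $\|O(x)-O(x')\|^2=8nD\dist(x,x')^2$, so $\dist$ obeys the triangle inequality. Two sets of inputs are \emph{$\gamma$-separated} if every point of one is at distance at least $\gamma$ from every point of the other.

\section{Main Results}

\subsection{A Warm-up Case}

We begin with a statement that holds for every choice of entanglers and explains Eq.~\eqref{eq:Nstar}. The vector $\ket{\psi(x)}^{\otimes k}$ has $k+1$ frequencies in each feature. Nevertheless, each feature contributes a factor of only about $\sqrt k$ to the dimension that these vectors occupy.

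\begin{thm}\label{thm:warm}
For any entanglers and any positive integers $k$ and $Q$, there is a subspace of dimension at most $Q^N$ that is within distance $3Ne^{-Q^2/(4k)}$ of $\ket{\psi(x)}^{\otimes k}$ for every $x$. Consequently, every data distribution satisfies
\begin{align}\label{eq:lower}
D_2(\bar\rho_k\|\mm_k)\ \ge\ \log h_k-\frac N2\log\big(16k\ln(6N)\big)-1 .
\end{align}
\end{thm}

Apart from the factor $16\ln(6N)$ inside the logarithm, the right side changes sign at $N=N_*(k)$. With fewer features there is not enough entropy in the data to fill the symmetric subspace.

\paragraph{Sketch of Proof.}
On $k$ copies, a rotation acts as $e^{ixJ}$, where $J$ is a binomial count that fluctuates by $O(\sqrt k)$. On any $Q$ consecutive values of $J$, this operator agrees with a unitary linear combination of the rotations by multiples of $2\pi/Q$. Replacing the rotations one at a time places the state near the span of the $Q^N$ states with grid inputs. The details are in Appendix~\ref{app:warm}.

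\subsection{General Case}

Our main theorem shows that for typical entanglers this entropy count is the only obstruction to concentration. It also shows that once the obstruction appears, the classes separate completely.

\begin{thm}\label{thm:main}
\textbf{(All-or-Nothing Law)}
Fix $\epsilon\in(0,\frac12]$, $A\ge1$ and $\gamma\in(0,1]$. There are constants $C,c,n_0>0$, depending only on these, with the following property. Let $n\ge n_0$, $D\ge n^\epsilon$ and $k\ge2$. Let the entanglers be $k^{-Cn}$-mixing, for example random brickwork circuits of depth $O(n\log k)$.
\begin{enumerate}
\item[(a)] If $N\ge(1+\epsilon)N_*(k)$, then every $A$-regular distribution satisfies
\begin{align}
\E_E\Big[2^{D_2(\bar\rho_k\|\mm_k)}-1\Big]\le e^{-cN}.
\end{align}
\item[(b)] If $N\le(1-\epsilon)N_*(k)$, then the average states of any two distributions supported on $\gamma$-separated sets satisfy
\begin{align}
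\E_E\,F(\bar\rho_k,\bar\rho_k')\le e^{-D^c}.
\end{align}
\end{enumerate}
\end{thm}

The quantities inside $\E_E$ refer to one fixed circuit. By Markov's inequality, the conclusions hold for all but a tiny fraction of circuits. There is no upper limit on $D$ or $k$. For large $n$, the boundary behaves as
\begin{align}
N_*(k)\approx\begin{cases}
2kn/\log k, & \log k=o(n),\\
2k\,(1-\alpha)/\alpha, & k=2^{\alpha n},\ 0<\alpha<1,\\
2^{n+1}\,(1-1/\alpha), & k=2^{\alpha n},\ \alpha>1 .
\end{cases}
\end{align}
The label thus remains recoverable until the number of features approaches $2^{n+1}$. This is exponentially beyond the depth at which the single-copy average concentrates. Solving for $k$ gives the following form of the result.

\begin{coro}\label{coro}
Fix $\epsilon,A,\gamma$ as above and let $n\to\infty$ with $n^\epsilon\le D\le2^{(1-\epsilon)n}$. Use random brickwork entanglers of depth at least $Cn\log D$, for a suitable constant $C$, and set
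\begin{align}
k_*\equiv\frac s2\cdot\frac{n}{n-\log D}\cdot D\log D .
\end{align}
Then the conclusion of Theorem~\ref{thm:main}(a) holds for all $k\le(1-\epsilon)k_*$, and that of Theorem~\ref{thm:main}(b) holds for all $k\ge(1+\epsilon)k_*$.
\end{coro}

When $\log D=o(n)$, the threshold is $\frac s2D\log D$ to leading order. It does not depend on the width, on the variance of the data, or on the distance between the classes.

\paragraph{Sketch of Proof.}
We expand $|\ip{\psi(x)}{\psi(x')}|^{2k}$ in spherical harmonics. For Haar entanglers, each layer multiplies the $\ell$-th harmonic by a normalized character of $S_t(x)^\dagger S_t(x')$, and we bound these characters uniformly in $\ell$. Short entanglers are far from being $k$-designs, and applying their spectral gap directly would lose the sharp constant. We avoid this loss by working in a high Schatten norm. Averaging the resulting bound over two inputs of one class gives (a). For two distant inputs, it gives $\E_E|\ip{\psi(x)}{\psi(x')}|^{2k}\le2/h_k$, within a factor two of the value for independent Haar-random states. By Theorem~\ref{thm:warm}, each class occupies far fewer than $h_k$ dimensions, and (b) follows. The proofs of the theorem and the corollary are in Appendices~\ref{app:main} and~\ref{app:coro}.

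\section{Applications in Quantum Supervised Learning}

We now translate these results into classification accuracy for the following kind of data.

\begin{dfn}\label{def:data}
\textbf{(Data Set)} There are $K$ equally likely classes. Class $i$ has an $A$-regular distribution that puts mass at least $1-\xi$ on a set $\Omega_i$, and the sets $\Omega_i$ are pairwise $\gamma$-separated.
\end{dfn}

Classes that differ in a constant fraction of their features are the basic example. Take two regular classes with independent features. Suppose that the class means $\bar O,\bar O'$ of $O(x)$ are at Euclidean distance $R\ge\gamma\sqrt{32nD}$. The projection of $O(x)$ on the direction of $\bar O-\bar O'$ has variance at most $3$ in each class. Let $\Omega_i$ be the set where this projection is within $R/4$ of its class mean. These sets are $\gamma$-separated, and Chebyshev's inequality gives $\xi\le48/R^2=O(1/N)$. In the synthetic data set of \cite{LYZW}, each gate contributes at least $8e^{-0.64}\sin^2(\pi/16)$ to $R^2$, so that set qualifies with $\gamma=0.07$.

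\subsection{In the Scenario of Quantum Classification}

A classifier on an $n$-qubit device prepares $\rho(x)$, measures it, and repeats. We call it a \emph{$T$-shot classifier} if it does so $T$ times. Each measurement is an arbitrary POVM and may depend on the earlier outcomes, the entanglers and the class distributions. This includes every QNN appended to the encoding, however it was trained, with arbitrary classical post-processing.

\begin{prop}\label{prop:shots}
Fix $\epsilon,A,\gamma$. There are $C,c>0$ such that the following holds for large $n$ and $n^\epsilon\le D\le2^{n/20}$. Let the data be as in Def.~\ref{def:data} and let the entanglers be $N^{-Cn}$-mixing. With probability at least $1-Ke^{-cN}$ over the entanglers:
\begin{enumerate}
\item[(a)] Every $T$-shot classifier with $T\le cN\ln N$ has accuracy at most $1/K+2^{-n/10}$.
\item[(b)] For every input $x$, measuring $\lceil CN\ln N\rceil$ copies in random Clifford bases yields an estimate $\hat x$ with $\dist(\hat x,x)<\gamma/2$, except with probability $e^{-N}$. Choosing the set $\Omega_i$ nearest to $\hat x$ has accuracy at least $1-\xi-e^{-N}$.
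\end{enumerate}
\end{prop}

The proof, in Appendix~\ref{app:shots}, also shows how severe the concentration is. The expectation of any observable of norm one is within $2^{-n/4}$ of its value in the maximally mixed state, for all but an $N^{-\Omega(N)}$ fraction of inputs. The estimator in (b) succeeds because it compares the same outcomes with many candidate inputs.

\subsection{In the Scenario of Quantum State Discrimination}

Ref.~\cite{LYZW} bounded the success probability of the best measurement on one copy. For $k$ copies, the corresponding quantity is
\begin{align}
p_{\rm succ}(k)\equiv\max_{\{\Pi_i\}}\frac1K\sum_{i=1}^K\Tr\big[\Pi_i\,\bar\rho_k^{(i)}\big],
\end{align}
where $\bar\rho_k^{(i)}$ is the average state of class $i$ and the maximum is over all joint POVMs.

\begin{prop}\label{prop:disc}
Under the assumptions of Theorem~\ref{thm:main}, and for data as in Def.~\ref{def:data},
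\begin{align}
\E_E\,p_{\rm succ}(k)&\le1/K+e^{-cN/2} &&\text{if } N\ge(1+\epsilon)N_*(k),\\
\E_E\,p_{\rm succ}(k)&\ge1-\xi-Ke^{-D^c} &&\text{if } N\le(1-\epsilon)N_*(k).
\end{align}
\end{prop}

\begin{proof}
We have $p_{\rm succ}(k)\le\frac1K+\frac1K\sum_i\|\bar\rho_k^{(i)}-\mm_k\|_1$, so the first line follows from Eq.~\eqref{eq:D2} and Theorem~\ref{thm:main}(a). For the second, condition each class on its set $\Omega_i$, which changes the success probability by at most $\xi$. For $K$ equally likely states $\rho_i$, the pretty good measurement errs with probability at most $\frac1K\sum_{i\ne j}F(\rho_i,\rho_j)$ \cite{BK}. Now apply Theorem~\ref{thm:main}(b).
\end{proof}

In the range of Proposition~\ref{prop:shots}, joint measurements need $\Theta(D\log D)$ copies and single-copy measurements need $\Theta(nD\log D)$. The advantage of a quantum memory in reading the encoded state is therefore a factor $\Theta(n)$.

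\section{Discussion}

For typical deep encodings, concentration is a statement about a limited number of copies. Each feature supplies $\frac12\log k$ bits of entropy to $k$ copies, and the label is hidden exactly as long as this entropy fills the symmetric subspace. The distance of the single-copy average from the maximally mixed state therefore does not measure how much of the data an encoding retains.

Some assumption on the entanglers is necessary. If all $E_t=I$ and $s=1$, the state depends only on $n$ sums of features. For independent Gaussian features and $D\gg\log n$, these sums are nearly uniform modulo $2\pi$, and the label is lost for every $k$. Our proof uses random entanglers of depth $O(n\log k)$. It does not cover a fixed ring of CNOT gates, for which the threshold remains open. It also does not treat classes that differ in only a few features, and its constants are too large to give predictions for small devices.

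Finally, our bounds count copies and not running time. The measurement in Proposition~\ref{prop:disc} and the post-processing in Proposition~\ref{prop:shots}(b) are not known to be efficient. For these encodings, any superpolynomial obstacle to reading the label at polynomial depth must be computational.

\begin{thebibliography}{99}\small
\bibitem{Biamonte} J. Biamonte et al. Quantum machine learning. \emph{Nature} 549, 195 (2017).
\bibitem{Cerezo} M. Cerezo et al. Variational quantum algorithms. \emph{Nat. Rev. Phys.} 3, 625 (2021).
\bibitem{LYZW} G. Li, R. Ye, X. Zhao, X. Wang. Concentration of data encoding in parameterized quantum circuits. NeurIPS 2022; arXiv:2206.08273.
\bibitem{WTW} X. Wang, H.-X. Tao, R.-B. Wu. Predictive performance of deep quantum data re-uploading models. ICML 2025; arXiv:2505.20337.
\bibitem{Thanasilp} S. Thanasilp, S. Wang, M. Cerezo, Z. Holmes. Exponential concentration in quantum kernel methods. \emph{Nat. Commun.} 15, 5200 (2024).
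\bibitem{Banchi} L. Banchi, J. Pereira, S. Pirandola. Generalization in quantum machine learning: a quantum information perspective. arXiv:2102.08991.
\bibitem{BHH} F. Brand\~ao, A. Harrow, M. Horodecki. Local random quantum circuits are approximate polynomial-designs. \emph{Commun. Math. Phys.} 346, 397 (2016).
\bibitem{CHHLMT} C.-F. Chen, J. Haah, J. Haferkamp, Y. Liu, T. Metger, X. Tan. Incompressibility and spectral gaps of random circuits. arXiv:2406.07478.
\bibitem{BaerHaah} T. Baer, J. Haah. Random unitary circuits with constant spectral gap. arXiv:2607.20919.
\bibitem{HighOrder} High-order unitary designs with optimal gate count and depth. arXiv:2612.39543.
\bibitem{Unstructured} Unstructured random circuits form unitary designs quickly. arXiv:2612.28380.
\bibitem{Zhao} H. Zhao, L. Lewis, I. Kannan, Y. Quek, H.-Y. Huang, M. Caro. Learning quantum states and unitaries of bounded gate complexity. \emph{PRX Quantum} 5, 040306 (2024).
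\bibitem{AHS} S. Arunachalam, Q. Huang, M. Sinha. Learning random quantum circuits and the emergence of pseudorandomness. arXiv:2609.39821.
\bibitem{DS} P. Diaconis, M. Shahshahani. Generating a random permutation with random transpositions. \emph{Z. Wahrsch. Verw. Gebiete} 57, 159 (1981).
\bibitem{YBCH} Y. Yang, G. Bai, G. Chiribella, M. Hayashi. Compression for quantum population coding. \emph{IEEE Trans. Inf. Theory} 64, 4766 (2018).
\bibitem{HP} P. Hayden, J. Preskill. Black holes as mirrors: quantum information in random subsystems. \emph{JHEP} 09, 120 (2007).
\bibitem{RXZ} G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. COLT 2019.
\bibitem{BK} H. Barnum, E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. \emph{J. Math. Phys.} 43, 2097 (2002).
\bibitem{Beckner} W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{PNAS} 89, 4816 (1992).
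\bibitem{CCHL} S. Chen, J. Cotler, H.-Y. Huang, J. Li. Exponential separations between learning with and without quantum memory. FOCS 2021.
\bibitem{HKP} H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nat. Phys.} 16, 1050 (2020).
\end{thebibliography}

\appendix
\newpage
\begin{center}\textbf{\Large Supplementary Material}\end{center}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section{Proof of Theorem \ref{thm:warm}}\label{app:warm}

The circuit consists of $N$ rotations $R_{P_i}(x_i)$ separated by fixed unitaries. Up to a global phase, $R_{P_i}(x_i)^{\otimes k}=e^{ix_iJ_i}$, where $J_i$ is the sum of the projector $(I-P_i)/2$ over the $k$ copies. Let $\mathcal W$ be the span of the $Q^N$ vectors $\ket{\psi(y)}^{\otimes k}$ with all coordinates of $y$ in $\{2\pi j/Q:0\le j<Q\}$.

Fix $x$, and let $\ket{\phi_i}^{\otimes k}$ be the state just before the $i$-th rotation. In this state $J_i$ has a binomial distribution with some mean $\mu_i$. Choose $Q$ consecutive integers that include all integers $j$ with $|j-\mu_i|<Q/2$. Let $g_i$ be the $Q$-periodic function on $\mathbb Z$ that equals $e^{ix_ij}$ on them. Then $g_i(J_i)$ is unitary, and Hoeffding's inequality gives
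\[
\big\|\big(e^{ix_iJ_i}-g_i(J_i)\big)\ket{\phi_i}^{\otimes k}\big\|\le2\sqrt{\Pr[|J_i-\mu_i|\ge Q/2]}\le3e^{-Q^2/(4k)} .
\]
Replace every rotation by $g_i(J_i)$. Since these operators are unitary, the errors add, and the output moves by at most $3Ne^{-Q^2/(4k)}$. By the discrete Fourier transform, $g_i(J_i)$ is a linear combination of the operators $e^{2\pi ijJ_i/Q}$. The new output thus lies in $\mathcal W$.

For Eq.~\eqref{eq:lower}, take $Q=\lceil2\sqrt{k\ln(6N)}\rceil\le4\sqrt{k\ln(6N)}$. The distance is then at most $1/2$, so $\bar\rho_k$ has weight at least $3/4$ on $\mathcal W$. By Cauchy--Schwarz, $\Tr\bar\rho_k^2\ge(3/4)^2Q^{-N}\ge Q^{-N}/2$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Outline of Proof.}
Step 1 expands the overlap in harmonics. Step 2 bounds the effect of one encoding layer, and Step 3 carries this bound through the entanglers. Step 4 sums over the harmonics. Steps 5 and 6 prove parts (a) and (b). Throughout, ``large'' means larger than a constant that depends only on the fixed parameters, and never on $k$ or $\ell$.

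\paragraph{1) Harmonic expansion.}
We recall the standard harmonic analysis of complex projective space. Let $\pi_\ell$ be the irreducible representation of $SU(d)$ with highest weight $(\ell,0,\dots,0,-\ell)$. Then $\mathrm{Sym}^k\otimes\overline{\mathrm{Sym}^k}=\bigoplus_{\ell=0}^k\pi_\ell$. Write $h_\ell(W)$ for the trace of $W^{\otimes\ell}$ on the symmetric subspace. For $\ell\ge1$, the character and dimension of $\pi_\ell$ are
\[
\chi_\ell(W)=|h_\ell(W)|^2-|h_{\ell-1}(W)|^2,\qquad m_\ell=h_\ell^2-h_{\ell-1}^2 .
\]
Up to phase, $\pi_\ell$ has a unique unit vector $e_\ell$ fixed by the stabilizer of the line through $\ket{0^n}$. For $\psi=U\ket{0^n}$ and $\psi'=U'\ket{0^n}$, put $\varphi_\ell(\psi,\psi')=\bra{e_\ell}\pi_\ell(U^\dagger U')\ket{e_\ell}$. This is a positive semidefinite kernel. Let $\mathcal F_k$ be the space of functions $\psi\mapsto\bra\psi^{\otimes k}G\ket\psi^{\otimes k}$, where $G$ is any operator. As a subspace of $L^2(\mathrm{Haar})$, it is isomorphic to $\bigoplus_{\ell\le k}\pi_\ell$, and $m_\ell\varphi_\ell$ is the kernel of the projection on the $\ell$-th summand. Here $m_0=\varphi_0=1$.

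The kernel $h_k|\ip\psi{\psi'}|^{2k}$ defines an invariant, positive semidefinite Markov operator with range in $\mathcal F_k$. By Schur's lemma,
\begin{align}\label{eq:expand}
h_k|\ip\psi{\psi'}|^{2k}=1+\sum_{\ell=1}^kb_\ell\, m_\ell\,\varphi_\ell(\psi,\psi'),\qquad0\le b_\ell\le1 .
\end{align}
Setting $\psi=\psi'$ shows that $b_\ell m_\ell\le h_k$. We abbreviate $\varphi_\ell(\psi(x),\psi(x'))$ to $\varphi_\ell(x,x')$ and define
\[
H(y)\equiv y\ln(1+d/y)+d\ln(1+y/d),\qquad\kappa_\ell\equiv4\ell(1+\ell/d).
\]
The function $H$ is increasing, with $H'(y)=\ln(1+d/y)$.

\begin{lem}\label{lem:dim}
Let $d\ge16$ and $\ell\ge1$. Then
\begin{enumerate}
\item[(i)] $h_\ell\le e^{H(\ell)}\le\sqrt{32\ell^3}\,h_\ell$ and $e^{2H(\ell)}\le\kappa_\ell^4m_\ell$;
\item[(ii)] $m_\ell\le e^{H(\kappa_\ell)}$;
\item[(iii)] $H(y)/\ln y$ is nondecreasing for $y\ge e^2$.
\end{enumerate}
In particular, $H(k)\le(\frac12N_*(k)+4)\ln k$ for $k\ge2$.
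\end{lem}

\begin{proof}
(i) The usual entropy bounds give $e^{H(\ell)}/\sqrt{8\ell}\le\binom{d+\ell}\ell\le e^{H(\ell)}$. Also $h_\ell=\frac d{d+\ell}\binom{d+\ell}\ell$ and $\frac d{d+\ell}\ge\frac1{2\ell}$. Since $h_{\ell-1}/h_\ell=\ell/(d+\ell-1)$, we have
\begin{align}\label{eq:mh}
m_\ell\ge\frac{d-1}{d+\ell-1}\,h_\ell^2\ge\frac{h_\ell^2}{2\ell}.
\end{align}
Hence $e^{2H(\ell)}\le64\ell^4m_\ell\le\kappa_\ell^4m_\ell$.

(ii) It suffices to show $2H(\ell)\le H(\kappa_\ell)$ for real $\ell>0$. Both sides tend to $0$ with $\ell$. With $w=1/(1+2\ell/d)$, their derivatives are
\[
2\ln\frac{1+w}{1-w}=4\sum_{i\ge0}\frac{w^{2i+1}}{2i+1}\qquad\text{and}\qquad-\frac4w\ln(1-w^2)=4\sum_{i\ge0}\frac{w^{2i+1}}{i+1},
\]
and the first is at most the second.

(iii) The function $f(z)=H(e^z)$ is convex, because $y\ln(1+d/y)$ increases with $y$. So $zf'(z)-f(z)$ increases for $z>0$. At $z=2$ and $y=e^2$ it equals $y\ln(1+d/y)-d\ln(1+y/d)\ge y(\ln(1+d/y)-1)\ge0$. Thus $f(z)/z$ is nondecreasing for $z\ge2$.

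The last claim follows from (i) and $\sqrt{32k^3}\le k^4$.
\end{proof}

\paragraph{2) One encoding layer.}
The next lemma says that the $\ell$-th harmonic resolves the gates at scale $\kappa_\ell^{-1/2}$.

\begin{lem}\label{lem:char}
For every $B\ge2$ there is $a\in(0,1)$ such that the following holds for large $n$. Let $W=\bigotimes_{j=1}^nw_j$ with $w_j\in SU(2)$, and put $\delta_j^2=1-\frac14|\Tr w_j|^2$ and $\bar\delta^2=\frac1n\sum_j\delta_j^2$. Then for all $\ell\ge1$,
\[
|\chi_\ell(W)|/m_\ell\le\kappa_\ell^4\,\big(1+a\kappa_\ell\bar\delta^2\big)^{-Bn}.
\]
\end{lem}

\begin{proof}
Write $\kappa=\kappa_\ell$, $\Delta=n\bar\delta^2\le n$ and $\tau=|\Tr W|/d$. Then $\tau\le e^{-\Delta/2}$. We may assume $\Delta>0$. We use $|\chi_\ell(W)|\le\max\{|h_\ell(W)|^2,|h_{\ell-1}(W)|^2\}$.

\emph{Case $\ell\le n^2$.} We have $h_\ell(W)=\frac1{\ell!}\sum_{\sigma}\prod_{z}\Tr W^{|z|}$, where $\sigma$ runs over permutations of $\ell$ points and $z$ over the cycles of $\sigma$. At most $\ell^j$ permutations move exactly $j$ points, and each has at most $j/2$ nontrivial cycles. Hence
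\[
|h_\ell(W)|\le\frac{d^\ell}{\ell!}\sum_{j=0}^\ell\tau^{\ell-j}\Big(\frac\ell{\sqrt d}\Big)^j\le\frac{d^\ell}{\ell!}\Big(\tau+\frac\ell{\sqrt d}\Big)^\ell .
\]
The right side also bounds $|h_{\ell-1}(W)|$, since $\ell/d\le\tau+\ell/\sqrt d$. We have $d^\ell/\ell!\le h_\ell$, and $m_\ell\ge h_\ell^2/2$ by the first inequality in Eq.~\eqref{eq:mh}. Since $\Delta\le n$, also $\tau+\ell/\sqrt d\le e^{-\Delta/4}(1+n^2e^{-0.09n})$. Using $\kappa\le8\ell$, we obtain for large $n$
\[
|\chi_\ell(W)|/m_\ell\le3e^{-\ell\Delta/2}\le\kappa^4e^{-n\kappa\bar\delta^2/16}\le\kappa^4\Big(1+\frac{\kappa\bar\delta^2}{16B}\Big)^{-Bn}.
\]

\emph{Case $\ell>n^2$.} Let $\vartheta_j=\arcsin\delta_j\le\frac\pi2\delta_j$. Up to a common sign, the eigenvalues of $W$ are the $d$ numbers $e^{i\theta}$ with $\theta=\sum_j\pm\vartheta_j$. Apply Cauchy's estimate to $\sum_ih_i(W)z^i=\det(I-zW)^{-1}$ on the circle of radius $r=\ell/(\ell+d)$. We have $r^{-\ell}(1-r)^{-d}=e^{H(\ell)}$ and $|1-re^{i\phi}|^2=(1-r)^2(1+\frac\kappa d\sin^2\frac\phi2)$. The estimate bounds both $h_\ell(W)$ and $h_{\ell-1}(W)$, so Lemma~\ref{lem:dim}(i) gives
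\begin{align}\label{eq:cauchy}
\frac{|\chi_\ell(W)|}{m_\ell}\le\kappa^4\max_{\alpha\in\mathbb R}\prod_\theta\Big(1+\frac\kappa d\sin^2\frac{\theta-\alpha}2\Big)^{-1}.
\end{align}
Let $\mu=\min\{1,\Delta\}$. Draw $\theta,\theta'$ with independent uniform signs and put $Z=\sin^2\frac{\theta-\theta'}2$. Then
\[
\E Z=\frac{1-\tau^2}2\ge\frac\mu4,\qquad\E Z^2\le\min\Big\{1,\frac34\Big(\sum_j\vartheta_j^2\Big)^2\Big\}\le5\mu^2 .
\]
By the Paley--Zygmund inequality, $Z\ge\mu/8$ with probability at least $1/320$. For every $\alpha$ we have $\sqrt Z\le|\sin\frac{\theta-\alpha}2|+|\sin\frac{\theta'-\alpha}2|$. So at least $d/640$ of the factors in Eq.~\eqref{eq:cauchy} have $\sin^2\frac{\theta-\alpha}2\ge\mu/32$. The product is therefore at most $(1+c_0\kappa\mu/M)^{-M}$, with $M=d/640$ and $c_0=1/20480$.

This expression is decreasing in $M$, so for large $n$ we may replace $M$ by $2Bn$. With $a_0=c_0/(2B)$, the product is at most $(1+a_0\kappa\mu/n)^{-2Bn}$. If $\Delta\le1$, then $\mu/n=\bar\delta^2$. If $\Delta>1$, then $\kappa\ge n^2$ gives $(1+a_0\kappa/n)^2\ge1+a_0^2\kappa\ge1+a_0^2\kappa\bar\delta^2$. The lemma holds in all cases with $a=a_0^2$.
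\end{proof}

\paragraph{3) Passing through the entanglers.}
For inputs $x,x'$, let $\bar\delta_t^2=\frac1n\sum_j\delta_{j,t}^2$, with $\delta_{j,t}$ as in Eq.~\eqref{eq:dist}. For $B$ and $a$ as in Lemma~\ref{lem:char}, define
\[
\Xi_\ell(x,x')\equiv\kappa_\ell^{5D}\prod_{t=1}^D\big(1+a\kappa_\ell\bar\delta_t^2\big)^{-Bn}.
\]

\begin{lem}\label{lem:prop}
Let $n$ be large, let $k\ge2$, and let the entanglers be $k^{-6B^2n}$-mixing. Then for all $x,x'$ and $1\le\ell\le k$,
\[
|\E_E\,\varphi_\ell(x,x')|\le m_\ell^{1/B}\,\Xi_\ell(x,x').
\]
\end{lem}

\begin{proof}
Drop the index $\ell$ and let $\eta=k^{-6B^2n}$. In this proof, $\|X\|_p=(\Tr|X|^p/m)^{1/p}$ is the normalized Schatten norm on the space of $\pi$. Define
\[
\mathcal T_t(X)=\E\big[\pi(E_t)^\dagger X\pi(E_t)\big],\qquad\mathcal P(X)=\frac{\Tr X}m\,I .
\]
Conjugation by $\pi$ is a unitary representation whose only invariant vectors are the multiples of $I$. Hence $\mathcal T_t-\mathcal P$ has norm at most $\eta$ for $\|\cdot\|_2$. It has norm at most $2$ for $\|\cdot\|_\infty$. By Riesz--Thorin interpolation for Schatten classes, its norm for $\|\cdot\|_B$ is at most $2\eta^{2/B}\le\omega^2$, where $\omega=2k^{-6Bn}\le1$.

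Set $X_{D+1}=I$ and $X_t=\mathcal T_t\big(\pi(S_t(x))^\dagger X_{t+1}\pi(S_t(x'))\big)$. By independence, $\E_E\varphi(x,x')=\bra eX_1\ket e$. Write $X_t=c_tI+Z_t$ with $\Tr Z_t=0$, and let $r_t=|\chi(S_t(x)^\dagger S_t(x'))|/m$. Since $\mathcal T_t$ preserves the trace,
\[
|c_t|\le r_t|c_{t+1}|+\|Z_{t+1}\|_B,\qquad\|Z_t\|_B\le\omega^2\big(|c_{t+1}|+\|Z_{t+1}\|_B\big).
\]
The numbers $v_t=|c_t|+\|Z_t\|_B/\omega$ therefore satisfy $v_t\le(r_t+2\omega)v_{t+1}$ and $v_{D+1}=1$. It follows that
\[
|\bra eX_1\ket e|\le\|X_1\|_\infty\le m^{1/B}\|X_1\|_B\le m^{1/B}\prod_t(r_t+2\omega).
\]
Finally, $1+\kappa\le9k^2\le k^6$, so $2\omega\le\kappa^4(1+\kappa)^{-Bn}$. With Lemma~\ref{lem:char}, this gives $r_t+2\omega\le\kappa^5(1+a\kappa\bar\delta_t^2)^{-Bn}$.
\end{proof}

\paragraph{4) Summing the harmonics.}
Let $M_\ell\equiv\min\{m_\ell,e^{H(k)}\}$. This bounds the coefficient $b_\ell m_\ell$ in Eq.~\eqref{eq:expand}.

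\begin{lem}\label{lem:sum}
Fix $B\ge2$, $\lambda>0$, $c>0$ and $\kappa_*\ge e^2$. Let $k\ge2$ satisfy $H(k)\le\lambda N\ln k$. Suppose that numbers $\Xi_\ell\ge0$ satisfy
\[
\Xi_\ell\le e^{-cN}\ \text{ if }\kappa_\ell<\kappa_*,\qquad\Xi_\ell\le\kappa_\ell^{-((1+2/B)\lambda+c)N}\ \text{ if }\kappa_\ell\ge\kappa_* .
\]
Then $\sum_{\ell=1}^kM_\ell\,m_\ell^{1/B}\,\Xi_\ell\le e^{-cN/2}$ for large $n$ and $D$.
\end{lem}

\begin{proof}
There are fewer than $\kappa_*$ indices with $\kappa_\ell<\kappa_*$. For each of them, $M_\ell m_\ell^{1/B}\le m_\ell^2\le d^{4\ell}\le d^{\kappa_*}$.

Now let $\kappa_\ell\ge\kappa_*$. If $\kappa_\ell\le k$, then Lemma~\ref{lem:dim}(ii) and (iii) give $\ln m_\ell\le H(\kappa_\ell)\le\lambda N\ln\kappa_\ell$. If $\kappa_\ell>k$, then $H(k)\le\lambda N\ln\kappa_\ell$. In both cases $M_\ell\le\kappa_\ell^{\lambda N}$. Also $m_\ell\le M_\ell^2$, because $m_\ell\le h_k^2\le e^{2H(k)}$. So the $\ell$-th term is at most $\kappa_\ell^{-cN}\le(4\ell)^{-cN}$.

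The sum is at most $\kappa_*2^{\kappa_*n}e^{-cN}+2\cdot4^{-cN}$. Since $N\ge nD$, the claim follows.
\end{proof}

\paragraph{5) Concentration.}
We first check that for one gate with two independent uniform inputs $y,y'\in[0,2\pi)^s$, the distance $\delta$ of Eq.~\eqref{eq:dist} satisfies
\begin{align}\label{eq:energy}
I(s')\equiv\E\,\delta^{-s'}<\infty\qquad\text{for all }0<s'<s .
\end{align}
For $s\le2$ we have $1-\delta^2=\prod_i\cos^2\frac{y_i-y_i'}2$. Hence $\delta\ge\max_i|\sin\frac{y_i-y_i'}2|$, and the claim follows. For $s=3$, the gate has density $f=2/(\pi|\sin y_2|)$ with respect to Haar measure on $SO(3)$, and $f\in L^q$ for every $q<2$. Since $SO(3)$ has dimension three, the function $g(u)=\delta(I,u)^{-s'}$ lies in $L^r$ for some $r>1$. Young's convolution inequality gives $I(s')\le\|f\|_q^2\|g\|_r$ with $2/q+1/r=2$, and this $q$ is less than $2$.

\begin{lem}\label{lem:regular}
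Fix $\epsilon\in(0,\frac12]$ and $A\ge1$. There are $C,c>0$ such that the following holds for large $n$ and $D$. Let $k\ge2$ and $N\ge(1+\epsilon)N_*(k)$, and let the entanglers be $k^{-Cn}$-mixing. If $x,x'$ are independent samples of an $A$-regular distribution, then
\[
\E_E\sum_{\ell=1}^kM_\ell\,\E_{x,x'}\varphi_\ell(x,x')\le e^{-cN}.
\]
\end{lem}

\begin{proof}
Put $\beta=\epsilon/12$, $B=2/\beta$, $\lambda=(1-7\beta)/2$ and $s'=(1-\beta)s$. Since $1/(1+\epsilon)\le1-8\beta$, Lemma~\ref{lem:dim} gives $H(k)\le\lambda N\ln k$ for large $N$. Also $(1+2/B)\lambda\le(1-6\beta)/2$. For $\kappa>0$ let
\[
\Phi(\kappa)=\E_{x,x'}\prod_t\big(1+a\kappa\bar\delta_t^2\big)^{-s'n/2}.
\]
As $B\ge s'/2$, we have $\E_{x,x'}\Xi_\ell\le\kappa_\ell^{5D}\Phi(\kappa_\ell)$. The inequality of arithmetic and geometric means gives $\bar\delta_t^{\,n}\ge\prod_j\delta_{j,t}$. Regularity and Eq.~\eqref{eq:energy} then give, for a constant $C_1\ge1$,
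\begin{align}\label{eq:Phi}
\Phi(\kappa)\le A^{2N}(a\kappa)^{-s'nD/2}I(s')^{nD}\le(C_1/\kappa)^{(1-\beta)N/2}.
\end{align}

Let $\kappa_*=\max\{e^2,C_1^{1/\beta}\}$. If $\kappa_\ell\ge\kappa_*$ and $n\ge10/\beta$, then Eq.~\eqref{eq:Phi} yields $\E_{x,x'}\Xi_\ell\le\kappa_\ell^{-(1-3\beta)N/2}$.

If $\kappa_\ell<\kappa_*$, use $(1+z)^{C_1}\ge1+C_1z$, Jensen's inequality and $\kappa_\ell\ge4$ to get
\[
\Phi(\kappa_\ell)\le\Phi(C_1\kappa_\ell)^{1/C_1}\le4^{-(1-\beta)N/(2C_1)} .
\]
The factor $\kappa_\ell^{5D}$ is at most $\kappa_*^{5N/n}$. So $\E_{x,x'}\Xi_\ell\le e^{-cN}$ for large $n$ and some $c\in(0,\beta]$. Lemmas~\ref{lem:prop} and~\ref{lem:sum} finish the proof, with $C=6B^2$ and with $c$ halved.
\end{proof}

For fixed entanglers, $\Tr\bar\rho_k^2=\E_{x,x'}|\ip{\psi(x)}{\psi(x')}|^{2k}$ and $\E_{x,x'}\varphi_\ell\ge0$. Part (a) of the theorem now follows from Eq.~\eqref{eq:expand} and Lemma~\ref{lem:regular}.

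\paragraph{6) Separation.}

\begin{lem}\label{lem:far}
Fix $\lambda>0$ and $\gamma\in(0,1]$. There is $C>0$ such that the following holds for large $n$ and $D$. Let $k\ge2$ and $H(k)\le\lambda N\ln k$, and let the entanglers be $k^{-Cn}$-mixing. If $\dist(x,x')\ge\gamma$, then
\[
\E_E|\ip{\psi(x)}{\psi(x')}|^{2k}\le2/h_k .
\]
\end{lem}

\begin{proof}
Take $B=3(2\lambda+3)/\gamma^2$. For $y\in[0,1]$ we have $1+a\kappa y\ge(1+a\kappa)^y$. Since $\sum_t\bar\delta_t^2\ge\gamma^2D$ and $nD\ge N/3$,
\[
\Xi_\ell(x,x')\le\kappa_\ell^{5D}(1+a\kappa_\ell)^{-(2\lambda+3)N}.
\]
Let $\kappa_*=\max\{e^2,a^{-(2\lambda+3)}\}$. For $\kappa_\ell\ge\kappa_*$ and $n\ge5$, the right side is at most $\kappa_\ell^{-(2\lambda+1)N}$. For $\kappa_\ell<\kappa_*$, it is at most $\kappa_*^{5N/n}(1+4a)^{-3N}$. For large $n$ this is at most $e^{-cN}$, for some $c\in(0,1]$. Now apply Eq.~\eqref{eq:expand} and Lemmas~\ref{lem:prop} and~\ref{lem:sum}.
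\end{proof}

We can now prove part (b). Discarding copies cannot decrease the fidelity, and decreasing $k$ only weakens the mixing requirement. So we may assume that $k\ge2$ is the least integer with $N\le(1-\epsilon)N_*(k)$. Since $h_k\le d^k$, we have $N_*(k)\le2kn$, and hence $k\ge D/2\ge3$. By $h_k\le h_{k-1}^2$ and the minimality of $k$,
\[
\ln h_k\le N_*(k-1)\ln(k-1)\le2N\ln k .
\]
Thus $H(k)\le3N\ln k$ by Lemma~\ref{lem:dim}. Averaging Lemma~\ref{lem:far} over the two distributions gives $\E_E\Tr[\bar\rho_k\bar\rho_k']\le2/h_k$.

Let $Q=\lfloor k^{1/2+\epsilon/4}\rfloor$. The hypothesis gives $h_k\ge k^{(1+\epsilon)N/2}$, so $Q^N/h_k\le k^{-\epsilon N/4}$. Let $\Pi$ project on the eigenvectors of $\bar\rho_k$ with the $Q^N$ largest eigenvalues. No subspace of dimension at most $Q^N$ carries more weight. So Theorem~\ref{thm:warm} gives $\Tr[(I-\Pi)\bar\rho_k]^{1/2}\le3Ne^{-k^{\epsilon/2}/16}$. A matrix of rank $r$ has trace norm at most $\sqrt r$ times its Hilbert--Schmidt norm. Together with Cauchy--Schwarz, this gives
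\begin{align*}
F(\bar\rho_k,\bar\rho_k')&\le\Big\|\Pi\sqrt{\bar\rho_k}\sqrt{\bar\rho_k'}\Big\|_1+\Big\|(I-\Pi)\sqrt{\bar\rho_k}\sqrt{\bar\rho_k'}\Big\|_1\\
&\le\sqrt{Q^N\Tr[\bar\rho_k\bar\rho_k']}+\Tr[(I-\Pi)\bar\rho_k]^{1/2}.
\end{align*}
Therefore $\E_EF\le\sqrt2\,k^{-\epsilon N/8}+3Ne^{-k^{\epsilon/2}/16}$. Since $k\ge D/2$ and $N\le3D^{1+1/\epsilon}$, this is at most $e^{-D^{\epsilon/4}}$ for large $n$. The proof of Theorem~\ref{thm:main} is complete. \qed

\section{Proof of Corollary \ref{coro}}\label{app:coro}

Let $k$ be $\lfloor(1-\epsilon)k_*\rfloor$ or $\lceil(1+\epsilon)k_*\rceil$. Then $\log k=\log D+O(\log\log D)$ and $k\le d$. It follows that
\[
\log h_k=k\,(n-\log k+O(1))=(1+o(1))\,k\,(n-\log D).
\]
Hence $N_*(k)$ equals $(1-\epsilon+o(1))N$ or $(1+\epsilon+o(1))N$, respectively. Apply Theorem~\ref{thm:main} with $\epsilon/2$ in place of $\epsilon$. The required entangler depth is $O(n\log k)=O(n\log D)$. The other values of $k$ follow by tracing out copies, which does not increase $D_2$ and does not decrease $F$. \qed

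\section{Proof of Proposition \ref{prop:shots}}\label{app:shots}

In this range, $\ln N=\Theta(\ln D)$. All the moment orders used below are at most $N^2$, so the mixing hypotheses of Lemmas~\ref{lem:regular} and~\ref{lem:far} hold when $C$ is large.

\paragraph{Part (a).}
Fix one class. We first prove a tail bound that holds for all measurements at once. Let $q$ be the largest multiple of $4$ not exceeding $D\log D/100$, and let $k=8q$. For large $n$ we have $k\ge D$ and $N_*(k)\le2kn/\log k\le N/2$. For $\ell\le q$ we have $\kappa_\ell\le k$, so $M_\ell=m_\ell$ by Lemma~\ref{lem:dim}(ii). By Lemma~\ref{lem:regular} and Markov's inequality, the entanglers satisfy
\[
\sum_{\ell=0}^qm_\ell\,\E_{x,x'}\varphi_\ell(x,x')\le2
\]
except with probability $e^{-cN}$. Fix such entanglers. The left side is the squared norm of the functional $f\mapsto\E_xf(\psi(x))$ on $\mathcal F_q\subset L^2(\mathrm{Haar})$.

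Let $f\in\mathcal F_2$ be real, with Haar mean $\bar f$ and Haar variance at most $100/d$. By hypercontractivity on the sphere \cite{Beckner}, a polynomial $p$ of degree at most $4$ satisfies $\|p\|_{L^q}\le(q-1)^2\|p\|_{L^2}$. Hence $\|f-\bar f\|_{L^q}\le10q^2/\sqrt d\le d^{-3/8}$, using $D\le2^{n/20}$. Apply the functional to the nonnegative function $(f-\bar f)^{q/2}\in\mathcal F_q$. Markov's inequality gives
\begin{align}\label{eq:tail}
\Pr_x\big[|f(\psi(x))-\bar f|>d^{-1/4}\big]\le\zeta\equiv\sqrt2\,d^{-q/16}=e^{-\Omega(N\ln N)} .
\end{align}

We use Eq.~\eqref{eq:tail} for two families of functions. Their variances are bounded by the Poincar\'e inequality on the sphere, $\operatorname{Var}f\le\E\|\nabla f\|^2/(2d-1)$. The first family is $f=\bra\psi G\ket\psi$ with $G$ Hermitian and $\|G\|_\infty\le1$, for which $\|\nabla f\|\le2$.

For the second family, take a rank-one POVM $\{d\,w_v\ket v\bra v\}$, where the $\ket v$ are unit vectors and $\sum_vw_v=1$. Sums are read as integrals if the outcomes are continuous. Put $X_v=d|\ip v\psi|^2$ and $f=\sum_vw_vX_v^2$. Then $\bar f\le2$ and $\nabla f=4\sum_vd\,w_vX_v\ip v\psi\ket v$. The vectors $\sqrt{d\,w_v}\ket v$ form a Parseval frame, so $\|\nabla f\|^2\le16\sum_vw_vX_v^3$. This has Haar mean at most $96$. By Eq.~\eqref{eq:tail}, $f(\psi(x))\le3$ except with probability $\zeta$.

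Now take a $T$-shot classifier. By fixing its internal randomness and refining its measurements, we may assume that it is deterministic and uses rank-one POVMs. As in \cite{CCHL}, we compare its outcomes with those it would get from maximally mixed states. Under this reference law, with expectation $\E_0$, each outcome $v$ has conditional probability $w_v$. The likelihood ratio of the class is $\E_xL(x)$, where $L(x)=\prod_{i\le T}X_{v_i}(\psi(x))$.

Let $f_i$ be the function of the second family that belongs to the $i$-th POVM, and let $\Lambda=\zeta^{-1/2}$. Define truncated likelihoods by $L_0=1$ and
\[
L_i'=L_i\cdot\mathbf 1\big[L_i\le\Lambda\text{ and }f_{i+1}(\psi(x))\le3\big],\qquad L_{i+1}=L_i'\,X_{v_{i+1}} .
\]
Then $0\le L_T\le L$, $\E_0\E_xL_i\le1$ and $\E_0\E_xL_i^2\le3^i$. The mass removed at step $i$ is therefore
\[
\E_0\E_x(L_i-L_i')\le3^T/\Lambda+\Lambda\zeta .
\]
Given the first $i$ outcomes, the next measurement changes the average by
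\[
\sum_vw_v\big|\E_x[L_i'(X_v-1)]\big|\le\big\|\E_x[L_i'(\rho(x)-I/d)]\big\|_1\le d^{-1/4}\,\E_xL_i'+2\Lambda\zeta .
\]
The last step applies Eq.~\eqref{eq:tail} to the observable $G$ that attains the trace norm. Summing over the steps,
\[
\E_0|\E_xL_T-1|\le\theta\equiv T\big(d^{-1/4}+3^T/\Lambda+3\Lambda\zeta\big).
\]
Also $\E_0\E_x(L-L_T)=1-\E_0\E_xL_T\le\theta$. The total variation distance between the outcomes of this class and the reference law is thus at most $\theta$.

If $T\le cN\ln N$ with $c$ small, then $3^T\le\zeta^{-1/4}$, and so $\theta\le T(d^{-1/4}+4\zeta^{1/4})\le2^{-n/10}$. The reference law is the same for all classes. A union bound over the $K$ classes proves (a).

\paragraph{Part (b).}
Let $\mathcal G$ be the grid with $100N$ equally spaced points in each coordinate. For large $N$ it has at most $N^{2N}$ points. Every $x$ has a grid point $y$ with $\dist(x,y)\le\gamma/4$ and, up to a sign, $\|\psi(x)-\psi(y)\|\le\pi/200$.

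Let $k=\lceil20N\log N/n\rceil$. Then $D\le k\le\sqrt d$, so $h_k\ge(d/k)^k\ge d^{k/2}$. Also $H(k)\le2kn\le\lambda N\ln k$ for a constant $\lambda$ depending on $\epsilon$. By Lemma~\ref{lem:far} and Markov's inequality, any two grid points $y,y'$ at distance at least $\gamma/4$ satisfy
\[
\Pr_E\big[|\ip{\psi(y)}{\psi(y')}|^2\ge1/4\big]\le2\cdot4^k/h_k\le d^{-k/4}\le N^{-5N}.
\]
Except with probability $N^{-N}$, no such pair has squared overlap $1/4$ or more. Fix such entanglers, an input $x$, and its grid point $y$. The squared overlap of $\psi(x)$ with $\psi(y)$ exceeds $0.99$. Its squared overlap with $\psi(y')$ is below $0.27$ for every $y'\in\mathcal G$ with $\dist(y,y')\ge\gamma/4$.

By \cite{HKP}, $O(\ln(M/p))$ measurements in random Clifford bases estimate the squared overlaps of an unknown state with $M$ given pure states to within $1/4$, with failure probability at most $p$. Take $M=|\mathcal G|$ and $p=e^{-N}$, and let $\hat x$ be the grid point with the largest estimate. Then $\dist(\hat x,y)<\gamma/4$, so $\dist(\hat x,x)<\gamma/2$. If $x\in\Omega_i$, then $\Omega_i$ is the set nearest to $\hat x$. This proves (b). Adding the failure probabilities of the two parts and decreasing $c$ completes the proof. \qed

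\end{document}
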